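# Two-sided Resolvability and the Characterization of Posterior Consistency without Tests

Claude

*Autonomous unpublished manuscript*

SUMMARY

Barron's theorem characterizes exponentially fast posterior consistency, for priors with a local property, by the existence of sieves and tests. Here these are replaced by an *overlap index*, computed from the prior and from inner products between members of the family. For a class of models that includes densities with bounded likelihood ratios and regression with adaptive designs, the negative log marginal likelihood ratio of any set, under any prior, is shown to lie between the values of the index at two fixed multiples of the sample size. The errors are additive and have exponential tails. Necessary and sufficient conditions follow for consistency at exponential and subexponential speeds, and, with no prior mass assumption, for contraction at a given rate with Gaussian tails. The index also bounds the cumulative Kullback risk from both sides. At exponential speed the characterization extends to uniformly mixing stationary processes.

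*Keywords:* ASYMPTOTICS OF POSTERIOR; MARGINAL LIKELIHOOD; INDEX OF RESOLVABILITY; RATES OF CONTRACTION; DEPENDENT DATA.

## 1. INTRODUCTION

In this paper we ask which features of a prior decide whether the posterior concentrates on a set $A$. Barron (1999) assumes a *local property*: the mixture over $A$ is not exponentially smaller than the density of the data. He proves that the posterior probability of $A^c$ is then exponentially small if and only if $A^c$ divides into a part of exponentially small prior mass and a part against which there is a test with uniformly exponentially small error.

That theorem leaves three matters open. It does not say which priors admit such sieves and tests. It does not separate posteriors that converge more slowly than exponentially from those that fail to converge. Finally, the local property is assumed and not characterized.

We treat all three with one finite-sample inequality, which bounds the marginal likelihood of a set above and below by a deterministic index. Applied to $A$ and $A^c$, it locates the posterior odds. Applied to the whole parameter space, it turns the resolvability bound on cumulative risk into a two-sided bound. An example shows two priors with the same weights and the same distances to the truth, of which one is consistent and the other is not.

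Barron's theorem needs no regularity of the family. Ours needs a comparison of divergences, or at exponential speed mixing and uniform integrability, and examples show that these likelihood ratio conditions cannot simply be omitted. They place no restriction on the prior or on the entropy or smoothness of the family.

The testing approach comes from Schwartz (1965). Sufficient conditions through entropy or summability are due to Barron, Schervish and Wasserman (1999), Ghosal, Ghosh and Ramamoorthi (1999) and Walker (2004), and for rates to Ghosal, Ghosh and van der Vaart (2000). Xing and Ranneby (2008) give further equivalents of exponential consistency, in terms of moments of the marginal likelihood off exceptional sets of samples. Kleijn (2021) uses prior-averaged tests, and Bariletto and Walker (2026) use sieves selected by the posterior. Exponential moments of overlaps are the classical tool for lower bounds in testing (Ingster and Suslina 2003). The nearest precedent for our Gaussian step is Theorem 2 of arXiv:2612.47594, which compares the largest affinity with the smallest second moment over all priors on a set of Gaussian shifts. For the posterior we must hold the prior fixed, control the lower tail of the marginal likelihood as well, and allow data that are neither Gaussian nor independent.

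## 2. PRELIMINARIES

### 2.1. *Mixtures*

The data $X_1,X_2,\ldots$ follow a distribution $P$, with expectation $E$ and joint densities $p(X^n)$. The family has jointly measurable densities $p(X^n|\theta)$, and $W$ is a prior probability on $\Theta$. All spaces are standard Borel. For measurable $F\subset\Theta$ put
$$Z_n(F)=\int_F\frac{p(X^n|\theta)}{p(X^n)}\,W(d\theta),\qquad\text{so that}\qquad W(F|X^n)=\frac{Z_n(F)}{Z_n(\Theta)}.$$
Note that $EZ_n(F)\le W(F)$. We write $D$ for Kullback divergence, $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $\chi^2(p,q)=\int p^2/q-1$.

### 2.2. *Quadratic Models*

Let $\theta\mapsto\phi_\theta$ be a bounded measurable map into a separable Hilbert space. Given a past $x^k$, let $p$ and $p_\theta$ denote the conditional densities of the next observation. For a probability $\eta$ on $\Theta$, put $p_\eta=\int p_\theta\,d\eta$, $\ell_\eta=p_\eta/p$ and $\phi_\eta=\int\phi_\theta\,d\eta$. We use the following conditions, with constants $\kappa\ge1$ and $\delta\ge0$, each required for every $k\ge0$, every past and every $\eta$.

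(C1) $\quad h^2(p,p_\eta)\ge\|\phi_\eta\|^2/\kappa-\delta$.

(C2) $\quad\chi^2(p,p_\eta)\le\kappa\|\phi_\eta\|^2+\delta$.

The model is *quadratic* if both hold with $\delta=0$. Since $h^2\le\chi^2$, the norm $\|\phi_\theta\|$ is then comparable to the Hellinger distance from the truth.

*Density estimation.* For i.i.d. data with $p/L\le p_\theta\le Lp$, take $\phi_\theta=\ell_\theta-1$ in $L_2(p)$. We have $(\ell-1)^2\le4L(\sqrt\ell-1)^2$ and $(\ell-1)^2/\ell\le L(\ell-1)^2$ on $[1/L,L]$. So the model is quadratic with $\kappa=4L$.

*Regression.* Let each covariate $U$ be drawn, given the past, from a density between $1/L$ and $L$ relative to a fixed probability $\lambda$. The rule may be adaptive but does not involve $\theta$. Let the response have mean $f_\theta(U)$, with true mean $f_0(U)$, and put $a_\theta=f_\theta-f_0$. For responses $\pm1$ with means uniformly bounded away from $\pm1$, the preceding inequalities show that the model is quadratic with $\phi_\theta=a_\theta\in L_2(\lambda)$.

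For standard normal errors and $|a_\theta|\le B$, it is quadratic with $\phi_\theta=(a_\theta,a_\theta^2)\in L_2(\lambda)^2$. To see this, fix $U$, let $y$ be the residual from $f_0$, and let $m_j=\int a_\theta(U)^j\,d\eta$ for $j=1,2$. Conditionally on $U$,
$$m_j^2=\Big(\int y^j(p_\eta-p)\Big)^2\le2h^2\int y^{2j}(p+p_\eta)\le Ch^2 .$$
Taylor's formula gives $|\ell_\eta-1|\le C(|m_1|+m_2)e^{(B+1)|y|}$, and also $\ell_\eta\ge e^{-B|y|-B^2/2}$. Hence $\chi^2\le C(m_1^2+m_2^2)$. The constants depend only on $B$, and we integrate over $U$.

*Uniformly integrable families.* For i.i.d. data with each $p_\theta$ dominated by $p$, suppose that $\{\ell_\theta^2\}$ and $\{\ell_\theta^{-1}\}$ are uniformly integrable under $p$. By convexity this passes to mixtures, so
$$\omega(L)=\sup_\eta E\big[\ell_\eta^2\,1\{\ell_\eta>L\}+\ell_\eta^{-1}1\{\ell_\eta<1/L\}\big]\to0\quad\text{as }L\to\infty.$$
With $\phi_\theta=\ell_\theta-1$ and $\kappa=4L$, condition (C1) holds with $\delta=\omega(L)/\kappa$, and (C2) holds with $\delta=\omega(L)$.

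### 2.3. *The Overlap Index*

Call $\rho(\theta,\theta')=\langle\phi_\theta,\phi_{\theta'}\rangle$ the overlap. For $t\ge0$ and a bounded function $w\ge0$ on $F$, put
$$\mathcal E_t(w)=\int_F\int_Fe^{t\rho(\theta,\theta')}w(\theta)w(\theta')\,W(d\theta)W(d\theta').$$
The *overlap index* of $F$ is
$$\Gamma_t(F)=\inf_w\Big\{\log\mathcal E_t(w)-3\log\int_Fw^{2/3}\,dW\Big\},$$
the infimum being over $w$ with $\int_Fw\,dW>0$. It is $+\infty$ if $W(F)=0$.

The expansion $\mathcal E_t(w)=\sum_kt^k\|\int_F\phi_\theta^{\otimes k}w\,dW\|^2/k!$ shows that $\mathcal E_t$ is a positive semidefinite form and that $\mathcal E_t(w)\ge(\int w\,dW)^2$. It also shows that $\Gamma_t(F)$ is nondecreasing in $t$. Clearly the index is nonincreasing in $F$.

Hölder's inequality gives $(\int w^{2/3}dW)^3\le W(F)(\int w\,dW)^2$. Using this for the lower bound and $w=1_B$ for the upper bound, we have for every $B\subset F$
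$$\log\frac1{W(F)}\le\Gamma_t(F)\le\log\frac1{W(B)}+t\sup_{\theta\in B}\|\phi_\theta\|^2.\tag{1}$$
The right side has the form of Barron's index of resolvability.

Two rules help in computation. First, for disjoint sets $F_j$,
$$e^{-\Gamma_t(\cup F_j)/2}\le\sum_je^{-\Gamma_t(F_j)/2}.\tag{2}$$
Indeed, if $w_j$ is the restriction of $w$ to $F_j$, then $\int w^{2/3}dW\le\sum_je^{-\Gamma_t(F_j)/3}\mathcal E_t(w_j)^{1/3}$. Apply Hölder's inequality and $\sum_j\mathcal E_t(w_j)\le\mathcal E_t(w)$.

Second, if $\int e^{t\rho(\theta,\theta')}W(d\theta'|F)$ has the same value $K$ for all $\theta\in F$, as it does for symmetric priors, then
$$\Gamma_t(F)=\log\frac1{W(F)}+\log K.\tag{3}$$
Here Cauchy–Schwarz for the form, applied to $w$ and $1$, gives $\mathcal E_t(w)\ge K(\int w\,dW)^2$, so $w=1$ is optimal.

## 3. TWO-SIDED RESOLVABILITY

**Theorem 1:** *Let $W(F)>0$ and $n\ge1$. Conditions (C1) and (C2), which are needed only for $\eta$ carried by $F$, imply respectively*
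$$\big(E\sqrt{Z_n(F)}\big)^2\le4e^{n\delta-\Gamma_{n/\kappa}(F)}\qquad\text{and}\qquad E\frac1{Z_n(F)}\le2e^{n\delta+\Gamma_{4\kappa n}(F)}.\tag{4}$$
*In a quadratic model, for every $x>0$, with probability at least $1-4e^{-x}$,*
$$\Gamma_{n/\kappa}(F)-2x\le\log\frac1{Z_n(F)}\le\Gamma_{4\kappa n}(F)+x.\tag{5}$$

The proof is in Section 6. No constant multiplies the index. Thus if $\Gamma_{2t}(F)-\Gamma_t(F)$ is bounded, as when the index is $a\log t+b\log\log t+O(1)$, then $-\log Z_n(F)=\Gamma_n(F)+O_P(1)$.

The cumulative Kullback risk of the Bayes mixture $M$ is $D(P_{X^n},M_{X^n})=-E\log Z_n(\Theta)$. In a quadratic model, (4) and Jensen's inequality give, for every prior,
$$\Gamma_{n/\kappa}(\Theta)-\log4\le D(P_{X^n},M_{X^n})\le\Gamma_{4\kappa n}(\Theta)+\log2.\tag{6}$$
This holds at the individual distribution $P$; compare the two-sided bounds of Haussler and Opper (1997) for the prior average of the risk. The index of resolvability is not a lower bound in this sense, as Section 8 shows.

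We also have $W(F|X^n)\le\{Z_n(F)/Z_n(\Theta)\}^{1/3}$. Hölder's inequality and (4) therefore give, in a quadratic model,
$$E\,W(F|X^n)\le2\exp\big\{-\tfrac13\big(\Gamma_{n/\kappa}(F)-\Gamma_{4\kappa n}(\Theta)\big)\big\}.\tag{7}$$

## 4. SOME LIMITATIONS

In these examples the data are i.i.d. uniform on $[0,1]$ and $\phi_\theta=p_\theta-1$.

### 4.1. *Spikes*

Give mass $2^{-j}$ to the density $1-2^{-j}+2^j1_{[0,4^{-j}]}$, for $j\ge1$. Then $\|\phi_j\|^2=1-4^{-j}$, and (C2) holds with $\delta=0$. By (2) and (3), $\Gamma_t(\Theta)\ge3t/4-O(1)$. Yet $Z_n(\Theta)\ge\max_j2^{-j}(1-2^{-j})^n\ge c/n$. So the left side of (5) fails without (C1).

### 4.2. *Holes*

Give mass proportional to $\exp(-4^j)$ to the uniform density on $[2^{-j},1]$, for $j\ge1$. These densities are at most 2, so (C1) holds with $\delta=0$. Since $\|\phi_j\|^2\le2^{1-j}$, (1) gives $\Gamma_t(\Theta)=O(t^{2/3})$. With probability tending to one some observation is below $n^{-3/4}$, and then $Z_n(\Theta)\le C2^n\exp(-n^{3/2})$. So the right side of (5) fails without (C2).

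### 4.3. *The Factor in the Sample Size*

Give equal mass to the densities $1+u$ and $1-u$, where $|u|\le1/2$, $\int u=0$ and $\int\log(1+u)\ne\int\log(1-u)$. Exchanging the two points preserves $W$ and $\rho$, but the posterior converges to one of them. Hence no criterion based only on $W$ and $\rho$ decides in every case whether a posterior probability tends to zero.

## 5. CONDITIONS FOR POSTERIOR CONSISTENCY

A *speed* is a positive nondecreasing sequence $s_n\to\infty$ with $s_{2n}/s_n$ bounded. Say that $A$ has the *local property at speed $s_n$* if $P\{Z_n(A)>e^{-\epsilon s_n}\}\to1$ for every $\epsilon>0$. Barron's local property is the case $s_n=n$.

**Theorem 2:** *Suppose that the model is quadratic and the prior is arbitrary. In (i) and (ii) let $0<W(A)<1$.*

*(i) $W(A^c|X^n)\to0$ in probability if $\Gamma_{n/\kappa}(A^c)-\Gamma_{4\kappa n}(A)\to\infty$, and only if $\Gamma_{4\kappa n}(A^c)-\Gamma_{n/\kappa}(A)\to\infty$. When $\Gamma_{2t}-\Gamma_t$ is bounded for both sets, the condition $\Gamma_n(A^c)-\Gamma_n(A)\to\infty$ is necessary and sufficient.*

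*(ii) $A$ has the local property at speed $s_n$ if and only if $\Gamma_n(A)/s_n\to0$. In that case there is $r>0$ with $P\{W(A^c|X^n)\le e^{-rs_n}\}\to1$ if and only if*
$$\liminf_{n\to\infty}\Gamma_n(A^c)/s_n>0.$$
*If moreover $s_n/\log n\to\infty$, such a bound then holds almost surely for all large $n$.*

*(iii) Let $\epsilon_n>0$ be nonincreasing with $n\epsilon_n^2$ nondecreasing, and put $F_\epsilon=\{\theta:\|\phi_\theta\|>\epsilon\}$. There are $c,M>0$ such that*
$$E\,W(F_\epsilon|X^n)\le e^{-cn\epsilon^2}\qquad\text{for all }n\text{ and all }\epsilon\ge M\epsilon_n\tag{8}$$
*if and only if there are $c,M>0$, possibly different, such that*
$$e^{-\Gamma_n(F_\epsilon)}\le e^{-cn\epsilon^2}\,W(F_\epsilon^c)\qquad\text{for all }n\text{ and all }\epsilon\ge M\epsilon_n.\tag{9}$$

With $s_n=n$, part (ii) shows that Barron's sieves and tests exist exactly when the index of $A^c$ grows linearly. His Lemmas 6 and 7 permit other speeds, but still in terms of tests. Parts (i) and (iii) assume no local property. The two general conditions in (i) differ by a constant factor in the sample size, and Section 4.3 shows that some gap is unavoidable.

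Walker's (2004) condition is one way to bound the index from below. Suppose that $A^c$ is partitioned into sets $F_j$ with $\|\phi_\eta\|^2\ge r$ for every $\eta$ carried by a single $F_j$. Jensen's inequality and (2) then give $\Gamma_t(A^c)\ge rt-2\log\sum_j\sqrt{W(F_j)}$.

At exponential speed the model need not be quadratic. Let $P$ and all members of the family be stationary, and assume the following.

(M) There are finite constants $\psi_g$, $g\ge0$, tending to zero, with this property. Under $P$ and under every $\theta$, the joint density of two finite blocks separated by $g$ omitted observations is within a factor $e^{\psi_g}$ of the product of their densities.

(U) For each $b$, the densities $p(x^b|\theta)$ are dominated by $p(x^b)$. The squares and the reciprocals of the ratios $\ell^{(b)}_\theta=p(x^b|\theta)/p(x^b)$ are uniformly integrable under $P$.

By Doeblin's contraction these hold for Markov chains whose transition densities, relative to a fixed probability, lie between two positive constants. They also hold for hidden Markov models in which a uniformly bounded function of such a chain is observed in standard normal noise. Let $\Gamma^{(b)}$ be the index for $\phi_\theta=\ell_\theta^{(b)}-1\in L_2(P)$.

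**Theorem 3:** *Assume (M) and (U), and let $A$ have the local property at speed $n$. There is $r>0$ with $P\{W(A^c|X^n)\le e^{-rn}\}\to1$ if and only if*
$$\liminf_{t\to\infty}\Gamma^{(b)}_t(A^c)/t>0\qquad\text{for some }b.$$
*For i.i.d. models one may take $b=1$.*

## 6. PROOF OF THE TWO-SIDED BOUND

The proof rests on three lemmas, in which $\phi$ takes values in $R^d$. Fix $F$ with $W(F)>0$, write $Z_n=Z_n(F)$, and define the marginal likelihood ratio of a Gaussian shift,
$$G_t(y)=\int_F\exp\big\{\sqrt t\,\langle\phi_\theta,y\rangle-t\|\phi_\theta\|^2/2\big\}\,W(d\theta).$$
Moments of $G_t$ are taken with $y$ standard normal.

**Lemma 1:** *Comparison. Conditions (C1) and (C2) imply respectively*
$$EZ_n^{1/2}\le2e^{n\delta/2}EG_{4n/\kappa}^{1/2}\qquad\text{and}\qquad EZ_n^{-1}\le2e^{n\delta}EG_{\kappa n}^{-1}.$$

We trade observations gradually for Gaussian information. Such interpolations are familiar for diluted spin glasses (Guerra and Toninelli 2004), and the one-step recursion for the square root is that of Walker (2004).

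*Proof of Lemma 1:* Let $\beta_t$ be a Brownian motion in $R^d$, independent of the data, and put
$$Z_{k,t}=\int_F\frac{p(X^k|\theta)}{p(X^k)}\exp\big\{\langle\phi_\theta,\beta_t\rangle-t\|\phi_\theta\|^2/2\big\}\,W(d\theta).$$
Let $\eta$ be the random probability on $F$ obtained by normalizing the integrand, chosen arbitrarily if $Z_{k,t}=0$. For $s=1/2$ or $s=-1$, put $V(k,t)=EZ_{k,t}^s$. We have $Z_{k+1,t}=Z_{k,t}\,\ell_\eta(X_{k+1})$, and the conditional means of $\ell_\eta^{1/2}$ and $\ell_\eta^{-1}$ are $1-h^2/2$ and $1+\chi^2$. Hence
$$V(k+1,t)-V(k,t)=\begin{cases}-\tfrac12E\big[Z_{k,t}^{1/2}\,h^2(p,p_\eta)\big],&s=1/2,\\[2pt] E\big[Z_{k,t}^{-1}\,\chi^2(p,p_\eta)\big],&s=-1.\end{cases}\tag{10}$$
Also $dZ_{k,t}=Z_{k,t}\langle\phi_\eta,d\beta_t\rangle$ with $\phi_\eta$ bounded. Itô's formula, applied conditionally on the data, gives
$$\partial_tV(k,t)=\tfrac12s(s-1)E\big[Z_{k,t}^s\|\phi_\eta\|^2\big].$$
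For $s=-1$, condition (C2) bounds $\chi^2$ by a constant, so $Z_{k,t}>0$ almost surely. In both cases $V$ and $\partial_tV$ grow at most geometrically in $k$, uniformly for bounded $t$. We may therefore differentiate the Poisson average $\bar V(a,t)=\sum_ke^{-a}a^kV(k,t)/k!$ term by term. Its derivative in $a$ is the Poisson average of (10). So (C1) and (C2) give
$$\partial_a\bar V\le\frac4\kappa\,\partial_t\bar V+\frac\delta2\,\bar V\quad(s=1/2),\qquad\partial_a\bar V\le\kappa\,\partial_t\bar V+\delta\bar V\quad(s=-1).$$
Integrating along $t=4(n-a)/\kappa$ and $t=\kappa(n-a)$ respectively, for $0\le a\le n$, yields
$$\bar V(n,0)\le e^{n\delta/2}EG_{4n/\kappa}^{1/2}\quad(s=1/2),\qquad\bar V(n,0)\le e^{n\delta}EG_{\kappa n}^{-1}\quad(s=-1).$$
By (10), $V(k,0)$ is monotone in $k$. A Poisson variable with integer mean $n$ has median $n$ (Choi 1994), so $V(n,0)\le2\bar V(n,0)$. This proves Lemma 1.

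**Lemma 2:** *Upper tail.* $\ (EG_t^{1/2})^2\le e^{-\Gamma_{t/4}(F)}$.

Equality holds when $F$ is a single point. The proof uses the chain rule for mutual information. The reweighting of the prior with which it begins also appears in arXiv:2612.47594.

*Proof of Lemma 2:* Write $N_z$ for the normal distribution with mean $z$ and identity covariance. Put $S=\sqrt t\,\phi_\theta$ and $a=EG_t^{1/2}$. Let $(\theta,Y)$ have the probability distribution
$$\nu(d\theta,dy)=a^{-1}G_t(y)^{-1/2}N_S(dy)\,W(d\theta)\qquad\text{on }F\times R^d.$$
Its second marginal is $\nu_Y=a^{-1}G_t^{1/2}N_0$. Call its first marginal $\mu$. Since $|\log G_t(y)|\le C(1+|y|)$, the density $d\mu/dW$ is bounded and the divergences below are finite. In the sum $D(\nu,W\times N_S)+D(\nu_Y,N_0)$ the terms in $\log G_t$ cancel. By the chain rule,
$$-2\log a=D(\mu,W)+D_0+D_1,\quad\text{where }D_0=D(\nu_Y,N_0),\ \ D_1=\int D(\nu_{Y|\theta},N_S)\,d\mu.\tag{11}$$

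Let $(\theta,\theta')$ have any joint distribution $\pi$ with both marginals $\mu$ and finite mutual information $I$. We claim that
$$\frac t4E_\pi\rho(\theta,\theta')-I\le D_0+D_1.\tag{12}$$
Given the pair, draw $Y$ and $Y'$ independently from $\nu_{Y|\theta}$ and $\nu_{Y|\theta'}$. Let $R$ be the conditional distribution of $\bar Y=(Y+Y')/\sqrt2$, and let $\bar R$ be its marginal distribution. Put $z=\sqrt{t/2}\,\phi_\theta$ and $z'=\sqrt{t/2}\,\phi_{\theta'}$. Data processing gives
$$D(\bar R,N_0)\le2D_0+I(Y;Y')\le2D_0+I,\qquad E_\pi D(R,N_{z+z'})\le2D_1.$$
The chain rule gives
$$\begin{aligned}E_\pi D(R,N_0)-D(\bar R,N_0)&=I(\theta;\bar Y)+I(\theta';\bar Y|\theta)\\&\le I+I(\theta;\bar Y|\theta')+I(\theta';\bar Y|\theta)\\&\le I+E_\pi D(R,N_{z'})+E_\pi D(R,N_z).\end{aligned}$$
The last step holds because a mixture minimizes the average divergence from its components. Finally, the ratio of densities $N_zN_{z'}/(N_0N_{z+z'})$ is the constant $e^{\langle z,z'\rangle}$, so
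$$\langle z,z'\rangle=D(R,N_0)+D(R,N_{z+z'})-D(R,N_z)-D(R,N_{z'}).$$
Together these give $E_\pi\langle z,z'\rangle\le2(D_0+D_1+I)$, which is (12).

We choose $\pi$ by the scaling of Sinkhorn (1964). Put $k=e^{t\rho/4}$ and $Tu(\theta)=-\log\int k(\theta,\theta')e^{u(\theta')}\mu(d\theta')$. The derivative of $Tu(\theta)$ in a direction $v$ is minus the mean of $v$ under the probability proportional to $k(\theta,\cdot)e^u\mu$. As $\theta$ varies, these probabilities all dominate $\inf k/\sup k$ times a common probability. Hence $T$ is a strict contraction, in the oscillation norm, on bounded functions modulo constants. So $Tu=u+c$ for some bounded $u$ and constant $c$. After adding $c/2$ to $u$ we have $Tu=u$.

It follows that $\pi=k\,e^{u(\theta)+u(\theta')}\mu\times\mu$ has both marginals $\mu$, and that $I=(t/4)E_\pi\rho+2\int u\,d\mu$. Thus (12) reads $-2\int u\,d\mu\le D_0+D_1$. Take $w=e^u\,d\mu/dW$, for which $\mathcal E_{t/4}(w)=1$. By Jensen's inequality and (11),
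$$\Gamma_{t/4}(F)\le-3\log\int e^{2u/3}\Big(\frac{d\mu}{dW}\Big)^{-1/3}d\mu\le-2\int u\,d\mu+D(\mu,W)\le-2\log a.$$
This proves Lemma 2.

**Lemma 3:** *Lower tail.* $\ EG_t^{-1}\le e^{\Gamma_{4t}(F)}$.

*Proof of Lemma 3:* Let $G_t[w]$ be $G_t$ with $w\,dW$ in place of $dW$, so that $E(G_t[w])^2=\mathcal E_t(w)$. Hölder's inequality, first in $\theta$ and then in $y$, gives
$$\int_Fw^{2/3}dW=EG_t[w^{2/3}]\le E\big(G_t[w]^{2/3}G_t^{1/3}\big)\le\mathcal E_t(w)^{1/3}\big(EG_t^{1/2}\big)^{2/3}.$$
Therefore $(EG_t^{1/2})^{-2}\le e^{\Gamma_t(F)}$ for every $t$.

Now put $T_\alpha g(y)=Eg(\alpha y+\sqrt{1-\alpha^2}\,\xi)$, with $\xi$ standard normal. Borell's (1982) reverse hypercontractive inequality states that $\|T_\alpha g\|_q\ge\|g\|_r$ for positive $g$, whenever $q<r<1$ and $0\le\alpha\le\sqrt{(1-r)/(1-q)}$. Here $\|g\|_r=(\int g^r\,dN_0)^{1/r}$. Take $q=-1$ and $r=\alpha=1/2$. Since $T_{1/2}G_{4t}=G_t$, we obtain $EG_t^{-1}\le(EG_{4t}^{1/2})^{-2}\le e^{\Gamma_{4t}(F)}$. This proves Lemma 3.

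*Proof of Theorem 1:* In finite dimensions the lemmas give (4). In general, project $\phi$ on the first $d$ vectors of an orthonormal basis, and mark the resulting quantities with a superscript $d$. Let $r_d(\theta)=\|\phi_\theta-\phi^d_\theta\|^2$, which is bounded and tends to zero pointwise.

Condition (C1) passes to $\phi^d$, so for the first bound we need only $\liminf_d\Gamma^d_t(F)\ge\Gamma_t(F)$. Normalize $w$ so that $\mathcal E^d_t(w)=1$, which forces $\int w\,dW\le1$. Since $\rho\le\rho^d+\{r_d(\theta)+r_d(\theta')\}/2$, we have $\mathcal E_t(we^{-tr_d/2})\le1$. By Hölder's inequality,
$$e^{-\Gamma_t(F)/3}\ge\int w^{2/3}e^{-tr_d/3}\,dW\ge\int w^{2/3}dW-\frac t3\Big(\int r_d^3\,dW\Big)^{1/3}.$$
Take the supremum over $w$ and let $d\to\infty$.

For the second bound, fix $\epsilon>0$ and put $F_d=F\cap\{r_d\le\epsilon\}$. On $F_d$, condition (C2) holds for $\phi^d$ with $\delta+\kappa\epsilon$ in place of $\delta$. Also $Z_n(F)\ge Z_n(F_d)$. Dominated convergence, for each fixed $w$, gives $\limsup_d\Gamma^d_t(F_d)\le\Gamma_t(F)$. Let $d\to\infty$ and then $\epsilon\to0$.

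Markov's inequality turns (4) into (5), which completes the proof.

## 7. PROOF OF THE CONSISTENCY THEOREMS

*Proof of Theorem 2(i):* By (5), with probability at least $1-8e^{-x}$ the log odds $\log\{Z_n(A)/Z_n(A^c)\}$ lie between
$$\Gamma_{n/\kappa}(A^c)-\Gamma_{4\kappa n}(A)-3x\qquad\text{and}\qquad\Gamma_{4\kappa n}(A^c)-\Gamma_{n/\kappa}(A)+3x.$$
Consistency means that the log odds tend to infinity in probability, and all three assertions follow.

*Proof of Theorem 2(ii):* The index is monotone in $t$, and $s_{2n}/s_n$ is bounded. Hence neither the relation $\Gamma_{cn}/s_n\to0$ nor the relation $\liminf\Gamma_{cn}/s_n>0$ depends on the constant $c>0$. Applying (5) to $A$ now gives the first equivalence.

Under the local property, $Z_n(A)\le Z_n(\Theta)=O_P(1)$ shows that $\log W(A^c|X^n)=\log Z_n(A^c)+o_P(s_n)$. Applying (5) to $A^c$ gives the second equivalence. For the almost sure statement, use $W(A^c|X^n)\le Z_n(A^c)/Z_n(A)$, take $x=2\log n$, and apply the Borel–Cantelli lemma.

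*Proof of Theorem 2(iii):* We may assume that $W(F_\epsilon)>0$, so that $\epsilon<\sup\|\phi_\theta\|$. Since $n\epsilon^2\ge M^2\epsilon_1^2$, enlarging $M$ makes both $n\epsilon^2$ and $n$ as large as we wish. Also, for fixed $K\ge1$ and $n\ge K$, the integer $m=\lfloor n/K\rfloor$ satisfies $m\ge n/(2K)$ and $\epsilon_m\le\sqrt{2K}\,\epsilon_n$. So after enlarging $M$ we may use either hypothesis at a fixed fraction of $n$ and of $\epsilon$, and we may absorb constant factors by reducing $c$.

Assume (8). By Markov's inequality and (4), each of the events
$$W(F_\epsilon|X^n)\le4e^{-cn\epsilon^2},\qquad Z_n(F^c_\epsilon)\le4W(F_\epsilon^c),\qquad Z_n(F_\epsilon)\ge\tfrac18e^{-\Gamma_{4\kappa n}(F_\epsilon)}$$
has probability at least $3/4$, so they intersect. Once $4e^{-cn\epsilon^2}\le1/2$, the first implies $Z_n(F_\epsilon)\le8e^{-cn\epsilon^2}Z_n(F_\epsilon^c)$. Hence
$$e^{-\Gamma_{4\kappa n}(F_\epsilon)}\le256\,e^{-cn\epsilon^2}W(F_\epsilon^c).$$
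Using this at $\lfloor n/(4\kappa)\rfloor$ gives (9).

Conversely, assume (9), and fix $J>1$ with $J^2\ge20\kappa^2/c$. Put
$$B=\{\|\phi_\theta\|\le\epsilon/J\},\qquad C=\{\epsilon/J<\|\phi_\theta\|\le\epsilon\},\qquad m=\lfloor n/J^2\rfloor.$$
By (1), and by (9) at $(m,\epsilon/J)$,
$$W(C)e^{-m\epsilon^2}\le e^{-\Gamma_m(B^c)}\le W(B).$$
The second inequality forces $W(B)>0$, and the two together give $W(F_\epsilon^c)\le2W(B)e^{n\epsilon^2/J^2}$. Next, (9) at $\lfloor n/\kappa\rfloor$ and (1) give
$$\Gamma_{n/\kappa}(F_\epsilon)\ge\log\frac1{W(F_\epsilon^c)}+\frac{cn\epsilon^2}{2\kappa},\qquad\Gamma_{4\kappa n}(\Theta)\le\log\frac1{W(B)}+\frac{4\kappa n\epsilon^2}{J^2}.$$
The difference of these two indices is at least $cn\epsilon^2/(4\kappa)-\log2$. Now (7) gives (8).

*Proof of Theorem 3:* Put $F=A^c$, and assume $W(F)>0$, the other case being trivial. Fix $b$ and $\epsilon>0$. Let $\tilde Z_N$ be the marginal likelihood ratio of $F$ for $N$ independent blocks of length $b$. By (U) and Section 2.2, there is $\kappa$ for which this i.i.d. model satisfies (C1) with $\delta=\epsilon/\kappa$ and (C2) with $\delta=\epsilon$.

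Choose $g$ with $2\psi_g\le\epsilon/\kappa$. From $X^n$ retain $N=\lfloor n/(b+g)\rfloor$ blocks separated by gaps of length $g$. The quantity $E\sqrt{Z_n(F)}$ is the Hellinger affinity between $P$ and the unnormalized mixture over $F$, so discarding observations does not decrease it. By (M), both densities of the retained blocks are at most $e^{N\psi_g}$ times their independent-block versions. Therefore (4) gives
$$\big(E\sqrt{Z_n(F)}\big)^2\le4\exp\big\{2\epsilon N/\kappa-\Gamma^{(b)}_{N/\kappa}(F)\big\}.$$
If $\liminf\Gamma^{(b)}_t(F)/t>0$, take $2\epsilon$ below this limit. Then $Z_n(F)$ is exponentially small with probability tending to one, and by the local property so is $W(F|X^n)$.

For necessity, take $n=Nb$ and adjacent blocks. By (M), $Z_n(F)\ge e^{-2N\psi_0}\tilde Z_N$, and the density of the data is at most $e^{N\psi_0}$ times that of independent blocks. Therefore (4) gives
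$$E\,Z_n(F)^{-1}\le2\exp\big\{(3\psi_0+\epsilon)N+\Gamma^{(b)}_{4\kappa N}(F)\big\}.$$
Suppose the posterior probability of $F$ is exponentially small. Since $Z_n(\Theta)=O_P(1)$, there is $r>0$, not depending on $b$, such that the left side exceeds $e^{rn}$ for all large $n$. Thus
$$\Gamma^{(b)}_{4\kappa N}(F)\ge(rb-3\psi_0-\epsilon)N-\log2$$
for all large $N$. Choose $b$ and $\epsilon$ with $rb>3\psi_0+\epsilon$, and use the monotonicity of the index. In the i.i.d. case $\psi_0=0$, so $b=1$ will do. This completes the proof.

## 8. BOUNDS FOR DICHOTOMOUS RESPONSE

Let the covariates $(U_1,U_2)$ be i.i.d. uniform on the unit square. The response is $\pm1$ with mean $f(U_1,U_2)$, and the truth is $f=0$. All functions below satisfy $|f|\le1/2$, so the model is quadratic with $\rho=\int ff'$.

Half of the prior goes to the set $A$ of constant functions $2^{-j}$, $j\ge2$, with weights proportional to $\exp(-8^j)$. Thus every Kullback neighborhood of the truth has positive mass. The other half goes to levels $F_m$, $m\ge1$, with weights proportional to $e^{-\sqrt m}$. Within a level there are $2m$ independent fair signs, used in one of two ways.

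- *Prior I:* $f=\xi(U_1)/2$, where $\xi$ assigns the signs to $2m$ equal cells.
- *Prior II:* $f=\xi(U_1)\xi'(U_2)/2$, where $\xi$ and $\xi'$ each assign signs to $m$ equal cells.

The two priors have the same number of parameter points at each level, with the same weights and the same distance from the truth.

Rule (3) applies to each constant function and to each level. The fourth roots of their weights are summable. By (1) and (2), the index of any union of these pieces is therefore at most the smallest of their indices, and at least half of it less a constant. Hence
$$\Gamma_t(A)\asymp\min_j\,(8^j+t4^{-j})\asymp t^{3/5}.$$

Under Prior I, the constant in (3) is $K_m=\cosh^{2m}\{t/(8m)\}$. So $\log K_m\asymp\min(t^2/m,t)$, and $\Gamma_t(A^c)\asymp t^{2/3}$.

Under Prior II, $K_m=Ee^{tRR'/4}$, where $R$ and $R'$ are independent averages of $m$ fair signs. We have $K_m\ge\max(1,4^{-m}e^{t/4})$. For $m\ge t$, the usual subgaussian bounds give
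$$K_m\le Ee^{t^2R^2/(32m)}\le\{1-t^2/(16m^2)\}^{-1/2}<2.$$
Hence $\Gamma_t(A^c)\asymp t^{1/2}$.

Neither index of $A^c$ grows linearly, so Barron's condition fails for both priors. Inequality (5) and the Borel–Cantelli lemma separate them. Almost surely,
$$\log\frac1{W(A^c|X^n)}\asymp n^{2/3}\ \text{ under Prior I},\qquad\log\frac1{W(A|X^n)}\asymp n^{3/5}\ \text{ under Prior II}.$$
The first posterior concentrates on $A$, and the second abandons it. By (6), the cumulative Kullback risks are of order $n^{3/5}$ and $n^{1/2}$ respectively, so the inconsistent posterior predicts better. The resolvability bound is of order $n^{3/5}$ for both.
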